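# Better-than-Random Multiclass Models under Merging of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass model that beats chance can become worse than chance when two of its classes are merged. We ask what is needed to exclude this for all prevalences, and show that the obstacle is the rank of the confusion matrix. Without mergers, rank 3 is enough to beat chance strictly with any number $m$ of classes. If any two classes may be merged, the minimal rank is $\log_2 m+O(1)$. If groups of at most $s$ classes may be merged, it is $s^2\log m$ up to a factor $O(\log s)$ for $2\le s\le\sqrt m$, and $m-\Theta(m^2/s^2)$ for $\sqrt m\le s<\lfloor m/2\rfloor$. The determinant is forced to be positive, as in the binary case, exactly when $s\ge\lfloor m/2\rfloor$. We also characterize the classification tasks on which some better-than-random model survives all mergers. For almost every task whose feature takes $n$ values, such a model exists if and only if $m\le n+1$.

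## 1 Introduction

The predictions of a multiclass model are often used at a coarser level than the one it was trained for: diagnoses are grouped by treatment, or products by department. The grouping is chosen after training, on a population whose class frequencies may have changed. One would like a model that beats chance to keep doing so.

Foulle (2025) characterizes better-than-random models, which he calls *decent*: in the normalized confusion matrix, each column attains its maximum on the diagonal. Two of his examples have no binary analogue. In his Example 5, a decent model has a singular confusion matrix, which counts against the determinant-based metrics of Powers (2011). In his Example 6, a decent model becomes bad after a merger. We show that these two phenomena are linked, by answering the following question: *how singular can a confusion matrix be if the model is to survive mergers?*

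We know of no earlier study of this question. Gopalan et al. (2022) bound the true positive rates of unions of labels, but for multicalibrated predictors and a fixed distribution. The closest mathematical results come from geometry. Under a symmetry assumption, our problem for pairs of classes reduces to the theorem of Danzer & Grünbaum (1962) on antipodal sets. Confusion matrices need not have this symmetry, and their bound then fails. Our main proof recovers it up to a constant factor. The matching construction adapts the acute sets of Gerencsér & Harangi (2019). For small groups we use the method of Alon (2009), from which Garg et al. (2026) derive a similar quadratic bound for the linear recovery of sparse features.

Section 2 fixes the notation. Section 3 characterizes the models that survive mergers into groups of at most $s$ classes, and studies their determinant.

Section 4 estimates the minimal rank $\rho(m,s)$ of a model that strictly beats chance after all these mergers:

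| Size of the groups | Minimal rank $\rho(m,s)$ | Statement |
|---|---|---|
| $s=1$ | $3$ | Example 2 |
| $s=2$ | $\log_2m+O(1)$ | Theorem 2 |
| $2\le s\le\sqrt m$ | between $c\,s^2\log m/\log s$ and $C\,s^2\log m$ | Theorem 3 |
| $\sqrt m\le s<\lfloor m/2\rfloor$ | $m-\Theta(m^2/s^2)$ | Theorem 4 |
| $s\ge\lfloor m/2\rfloor$ | $m$ | Theorem 1 |

Section 5 fixes the task and lets the model vary. We give a necessary and sufficient condition for the existence of a decent model that survives all mergers. It can fail on tasks where a balanced accuracy arbitrarily close to $1-2/m$ is attainable.

## 2 Reminders on Decent Models

The target variable $y$ and the model $\hat y$ take values in $\{0,\dots,m-1\}$, with $m\ge3$. Models may be randomized. The prevalences $\lambda_i=\mathbb P(y=i)$ are positive. We identify a model with its normalized confusion matrix
$$M_{i,j}=\mathbb P(\hat y=j\mid y=i),$$
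which is row stochastic and does not depend on the prevalences.

For any matrix $A$, we write $A_i$ for its row $i$ and $A_i(S)=\sum_{j\in S}A_{i,j}$. Similarly $x(S)=\sum_{j\in S}x_j$ for a vector $x$. The column vector of ones is $\mathbf 1$, and the indicator of $S$ is $\mathbf 1_S$.

**Definition 1** (Foulle, 2025). *A model is* uninformative *if all rows of $M$ are equal. It is* decent *if it is not uninformative and $M_{j,j}\ge M_{k,j}$ for all $j$ and $k$. All other models are* bad.

A *merger* is a partition of the classes into at least two groups, applied to both $y$ and $\hat y$. For two groups $R$ and $S$, the entry $(R,S)$ of the merged model is
$$\frac{1}{\lambda(R)}\sum_{i\in R}\lambda_iM_i(S).$$

## 3 Links between Mergers and the Determinant

### 3.1 Stable Models

**Definition 2.**

- *A model is* $s$-stable *if no merger into groups of at most $s$ classes makes it bad, whatever the prevalences.*
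- *It is* strictly $s$-stable *if, in all these merged models, each diagonal entry exceeds the other entries of its column by at least some fixed positive amount.*
- *It is* fully stable *if it is $s$-stable for every $s$.*

**Proposition 1.** *A model is $s$-stable if and only if*
$$M_i(S)\ge M_k(S)\quad\text{whenever } |S|\le s,\ i\in S,\ k\notin S.\tag{1}$$
*It is strictly $s$-stable if and only if all these inequalities are strict.*

*Proof.* The merged entry $(S,S)$ is an average of the $M_i(S)$ with $i\in S$. The other entries of its column are averages of the $M_k(S)$ with $k\notin S$. This proves sufficiency. Conversely, merge only the classes of $S$ and let $\lambda_i/\lambda(S)$ tend to 1. The entry $(S,S)$ tends to $M_i(S)$, and the entry $(\{k\},S)$ equals $M_k(S)$. $\square$

In particular, a model is 2-stable as soon as it survives the merger of any single pair. The inequality for $(S,i,k)$ is the same as the one for $(S^{\mathsf c},k,i)$, so $\lfloor m/2\rfloor$-stable models are fully stable.

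For two distinct classes $i$ and $k$, we will use the notation
$$\Delta=M_i-M_k,\qquad a=\Delta_i,\qquad b=-\Delta_k.$$
The entries of $\Delta$ sum to zero.

**Proposition 2.** *If the model is $s$-stable with $s\ge2$, then $a,b\ge0$ and*
$$-a\le\Delta_j\le b\quad\text{for } j\notin\{i,k\}.\tag{2}$$
*Moreover, for every set $T$ of at most $s-1$ classes other than $i$ and $k$,*
$$\sum_{j\in T}|\Delta_j|\le a+b.\tag{3}$$

*Proof.* Let $T^-$ and $T^+$ be the parts of $T$ where $\Delta$ is negative and positive. Applying (1) to $\{i\}\cup T^-$ gives $-\Delta(T^-)\le a$. Applying it to $\{k\}\cup T^+$, with $i$ and $k$ exchanged, gives $\Delta(T^+)\le b$. All the claims follow. $\square$

The next lemma lets us ignore the signs of the entries in our constructions.

**Lemma 1.** *Let $A$ be a real $m\times m$ matrix whose rows all have the same sum $\sigma$, and which satisfies (1), strictly or not. For small $\eta>0$,*
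$$M_{i,j}=\frac1m+\eta\Big(A_{i,j}-\frac\sigma m\Big)$$
*is a model with the same property. Its columns lie in the span of $\mathbf 1$ and the columns of $A$.*

*Proof.* The entries are positive, the rows sum to 1, and $M_i-M_k=\eta(A_i-A_k)$. $\square$

### 3.2 Sign of the Determinant

Let $\gamma$ be the minimum of $M_i(S)-M_k(S)$ over all $S$, $i\in S$ and $k\notin S$. This is the infimum of Youden's $J$ over all mergers into two groups and all prevalences. Since $2\Delta(S)=\Delta(S)-\Delta(S^{\mathsf c})$, we have
$$\gamma=\frac12\min_{i\ne k}\Big(a+b-\sum_{j\ne i,k}|\Delta_j|\Big).$$
Full stability means $\gamma\ge0$, so it can be tested with $m(m-1)/2$ inequalities.

**Theorem 1.**

- *If $M$ is fully stable, all its eigenvalues have real part at least $\gamma$, and $\det M\ge\gamma^{m-1}$. Hence a strictly $\lfloor m/2\rfloor$-stable model has a positive determinant.*
- *If $s<\lfloor m/2\rfloor$, there are strictly $s$-stable models with zero determinant, and others with negative determinant.*

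*Proof.* The first part is a logarithmic norm estimate (see Söderlind, 2006). The map $x\mapsto xM$ preserves the space $\mathbb R^m_0$ of row vectors with zero sum, and induces the identity on the quotient.

Let $x\in\mathbb R^m_0$ be non-zero and $S=\{i:x_i>0\}$. There is a number $c$ such that $M_i(S)\ge c+\gamma$ on $S$ and $M_i(S)\le c$ outside $S$. So
$$(xM)(S)=\sum_ix_i\,(M_i(S)-c)\ge\gamma\,x(S).\tag{4}$$
For $t>0$, this gives $\|x(M+tI)\|_1\ge2(\gamma+t)x(S)=(\gamma+t)\|x\|_1$. The inverse of $M+tI$ on $\mathbb R^m_0$ therefore has spectral radius at most $1/(\gamma+t)$. Every complex eigenvalue $z$ of $M$ on $\mathbb R_0^m$ thus satisfies $|z+t|\ge\gamma+t$, and letting $t\to\infty$ gives $\operatorname{Re}z\ge\gamma$. The remaining eigenvalue is $1\ge\gamma$. Grouping conjugate eigenvalues gives the bound on the determinant.

For the second part, fix a set $R$ of $\lfloor m/2\rfloor$ classes. Let $x$ be the row vector equal to $1/|R|$ on $R$ and to $-1/|R^{\mathsf c}|$ elsewhere. For $\tau>0$, the matrix $A=I-\tau\mathbf 1_Rx$ has row sums 1. For $S,i,k$ as in (1),
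$$A_i(S)-A_k(S)\ge1-\tau|x(S)|\ge1-\frac{\tau s}{\lfloor m/2\rfloor}.$$
This is positive for $\tau=1$ and for $\tau$ slightly larger. The model of Lemma 1 acts on $\mathbb R^m_0$ as $\eta A$, so its determinant is $\eta^{m-1}(1-\tau)$. $\square$

**Example 1.** *A decent three-class model is fully stable, so its determinant is non-negative. With four classes, the decent model*
$$\frac17\begin{pmatrix}3&0&2&2\\0&3&2&2\\2&2&3&0\\2&2&0&3\end{pmatrix}$$
*has determinant $-9/343$. By Theorem 1, some merger must make it bad. Merging classes 0 and 1 does so.*

## 4 Minimal Rank of Stable Models

**Definition 3.** *We denote by $\rho(m,s)$ the minimal rank of a strictly $s$-stable model with $m$ classes.*

**Example 2.** *Lemma 1 applied to $A_{i,j}=\cos(2\pi(i-j)/m)$ gives $\rho(m,1)\le3$. If the rank is at most 2, the rows lie on a line. One of them is then between two others, and it cannot hold the strict maximum of a column. So $\rho(m,1)=3$.*

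We will use the following form of the argument of Alon (2009).

**Lemma 2.** *Let $B$ be a real $h\times h$ matrix of rank at most $d$, with ones on the diagonal. Let $p$ be a polynomial of degree at most $t$ with $p(1)=1$. Then*
$$h^2\le\binom{d+t}{t}\sum_{k,j}p(B_{k,j})^2.$$

*Proof.* Write $B_{k,j}=\langle u_k,w_j\rangle$ with vectors of $\mathbb R^d$. Each row of the matrix $(p(B_{k,j}))$ is a polynomial of degree at most $t$ in $w_j$, so this matrix has rank at most $\binom{d+t}t$. Its trace is $h$. The squared trace of a matrix is at most its rank times its squared Frobenius norm. $\square$

The differences between rows of a model of rank $r$ span a space of dimension $r-1$.

### 4.1 Merging Two Classes

**Theorem 2.** *For every $m\ge3$,*
$$\log_2m-12\le\rho(m,2)\le\log_2m+8.$$

If $a=b$ for every pair of classes, (2) shows that any two columns lie on parallel supporting hyperplanes of the convex hull of all columns. The theorem of Danzer & Grünbaum then gives $m\le2^{r-1}$ for a model of rank $r$ with distinct rows. Without this symmetry the bound is false: the model with rows $(2,1,0)/3$, $(1,1,1)/3$ and $(0,1,2)/3$ is fully stable and has rank 2.

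The next proposition requires neither symmetry nor strictness. The rows of a strictly stable model are distinct, so it implies the lower bound of Theorem 2.

**Proposition 3.** *If a 2-stable model has rank $r$ and $N$ distinct rows, then*
$$m\le2250\cdot2^r+18(m-N).$$

*Proof.* Let $d=r-1$. We first discard the classes that belong to very asymmetric pairs. We then encode a long random sequence of classes in a single point of a $d$-dimensional space, and recover it with a bounded amount of extra information per term.

*Step 1: few classes are very asymmetric.* Call $k$ *exceptional* if $b>4a$ for some pair $(i,k)$, and let $h$ be the number of exceptional classes. For each of them, choose such an $i$ and set $B_{k,j}=-\Delta_j/b$, where $j$ runs over the exceptional classes. The matrix $B$ has rank at most $d$ and ones on the diagonal. By (2), and since $\Delta_i=a$, its other entries lie in $[-1,1/4]$.

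Let $T_t$ be the Chebyshev polynomial of degree $t=\lceil d/4\rceil+2$, and let
$$p(z)=\frac{T_t((8z+3)/5)}{T_t(11/5)}.$$
As $T_t(11/5)\ge4^t/2$, we have $|p|\le2\cdot4^{-t}$ on $[-1,1/4]$. The binomial theorem gives $\binom{d+t}t\le Q:=5^t(5/4)^d$, so Lemma 2 yields
$$h\le Q\,(1+4h/16^t).$$
Since $(5/4)^4<16/5$ and $(16/5)^2>8$, we have $16^t\ge8Q$. Using $5\,(5/4)^4<16$, we conclude that
$$h\le2Q\le250\cdot2^d.$$

Choose one class for each distinct row, remove the exceptional ones, and call the remaining set $G$. Then $m-|G|\le m-N+250\cdot2^d$. If $m-|G|>m/18$, the proposition follows. We therefore assume $m-|G|\le m/18$.

*Step 2: many classes favor $i$ against $k$.* Let $i\ne k$ belong to $G$. Their rows differ, so (2) implies $a+b>0$. As $b\le4a$, we have $a>0$, and all entries of $\Delta$ are at most $4a$.

Call a class $j$ *favorable* to $(i,k)$ if $\Delta_j\ge-a/2$. The entries of $\Delta$ sum to zero, so the proportion $\pi$ of favorable classes satisfies $0\le4a\pi-(1-\pi)a/2$. Thus $\pi\ge1/9$, and at least $m/18\ge|G|/18$ classes of $G$ are favorable.

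*Step 3: the first term of a random sequence is almost recognizable.* Let $v_j$ be column $j$ of $M$ minus its mean. The column space of $M$ contains $\mathbf 1$, so these vectors span a space of dimension $d$. Let $i_0,i_1,\dots$ be independent and uniform in $G$, and set
$$Z^{(u)}=\sum_{t\ge0}2^{-t}v_{i_{u+t}},\qquad Z=Z^{(0)}.$$
For $i=i_0$ and $k\in G\setminus\{i\}$, we have
$$Z_i-Z_k=\sum_{t\ge1}2^{-t}\,(a+\Delta_{i_t}).$$
By (2), $a+\Delta_j\ge0$ for $j\ne k$, while $a+\Delta_k\ge-3a$.

Almost surely $k$ appears in the sequence. Let $t$ be its first position. The terms before $t$ are non-negative, and those from $t$ onwards add up to at least $-6a\,2^{-t}$. A favorable class among $i_1,\dots,i_{t-4}$ contributes at least $8a\,2^{-t}$, and so forces $Z_i>Z_k$.

The number of $k\in G\setminus\{i_0\}$ with $Z_k\ge Z_{i_0}$ is therefore at most the number of positions $t\ge1$ such that $i_t\ne i_0$ and none of $i_1,\dots,i_{t-4}$ is favorable to $(i_0,i_t)$. By independence and Step 2, its expectation is at most
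$$\sum_{t\ge1}(17/18)^{\max(t-4,0)}=21.$$
By dominated convergence, we can fix $\eta>0$ such that the identically distributed variables
$$R_u=\#\{k\in G: Z^{(u)}_k\ge Z^{(u)}_{i_u}-2\eta\}$$
have expectation at most 23.

*Step 4: counting.* Fix an integer $L$. The possible values of $Z$ form a bounded subset of a $d$-dimensional space. Cover it with at most $K2^{dL}$ balls of radius $\eta2^{-L}$ for the maximum norm, where $K$ does not depend on $L$. Let $z$ be the center of the first ball containing $Z$.

For $u<L$, the center $z$ and the classes $i_0,\dots,i_{u-1}$ determine the vector
$$2^u\Big(z-\sum_{t<u}2^{-t}v_{i_t}\Big),$$
which is within $\eta$ of $Z^{(u)}$. Sort $G$ by decreasing coordinates of this vector, breaking ties by label. The position $p_u$ of $i_u$ in this list is at most $R_u$. By induction on $u$, the word $(i_0,\dots,i_{L-1})$ is determined by $z$ and $(p_0,\dots,p_{L-1})$.

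By Markov's inequality, $\sum_up_u\le46L$ with probability at least $1/2$. There are $\binom{46L}{L}\le(46e)^L$ sequences of positive integers with this property. Every word has probability $|G|^{-L}$, so
$$\tfrac12|G|^L\le K\,2^{dL}(46e)^L.$$
Letting $L\to\infty$ gives $|G|\le46e\cdot2^d$. Hence $m\le\frac{18}{17}|G|\le134\cdot2^d$. $\square$

For the upper bound, we perturb the vertices of a cube at very different scales, an idea due to Gerencsér & Harangi (2019). One or two additional classes keep the row sums equal.

*Proof of the upper bound in Theorem 2.* We look for a matrix $D$ with zero diagonal, positive off-diagonal entries and equal row sums, such that
$$D_{i,j}<D_{k,i}+D_{k,j}\quad\text{for distinct } i,j,k.\tag{5}$$
Then $A=-D$ satisfies (1) strictly for $s=2$, and Lemma 1 applies.

Let $d=\lceil\log_2m\rceil$ and write $m=2h+\nu$ with $\nu\in\{1,2\}$. Identify $2h$ classes with a subset of $\{0,1\}^d$ that is closed under complementation, and let $H$ be their matrix of Hamming distances. Its rank is at most $d+1$ and its rows sum to $hd$.

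Start with $D=H$ on these cube classes. Put each of the $\nu$ additional classes at distance $\ell=hd/(2h-1)$ from every other class. All rows then sum to $hd+\nu\ell$. Since $2\ell>d$, condition (5) holds for every triple containing an additional class. It fails only for the cube triples with $H_{i,j}=H_{k,i}+H_{k,j}$.

Let $t_i=(5d)^i$, where $i$ is the label of the class. On the cube classes, replace $H_{i,j}$ by
$$\Big(1-\frac{\varepsilon t_i^2}d\Big)\Big(1-\frac{\varepsilon t_j^2}d\Big)H_{i,j}+\varepsilon(t_i-t_j)^2.$$
For a triple where equality held, the derivative of $D_{k,i}+D_{k,j}-D_{i,j}$ at $\varepsilon=0$ is
$$t_k^2\Big(2-\frac{H_{i,j}}d\Big)+t_i^2\frac{H_{k,j}}d+t_j^2\frac{H_{k,i}}d+2(t_it_j-t_kt_i-t_kt_j).$$
If $t$ is the largest of $t_i,t_j,t_k$, this is at least $t^2/d-4t^2/(5d)>0$.

Finally, restore the row sums by changing the cube entries of the column of one additional class. These changes are $O(\varepsilon)$, so for small $\varepsilon>0$ the matrix $D$ has all the required properties.

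Apart from this adjusted column, the restrictions of the columns to the cube classes lie in a space of dimension at most $(d+1)+3$ that contains the constants. So $\mathbf 1$ and the columns of $D$ span a space of dimension at most $d+4+\nu+1\le d+7$. $\square$

### 4.2 Small Groups

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $2\le s\le\sqrt m$,*
$$c\,s^2\,\frac{\log m}{\log s}\le\rho(m,s)\le C\,s^2\min\Big(\log m,\ \frac{\log^2m}{\log^2s}\Big).$$
*In particular, $\rho(m,s)=\Theta(s^2)$ when $m^\alpha\le s\le\sqrt m$ for a fixed $\alpha>0$.*

*Proof.* For $s\le10$, the lower bound follows from Theorem 2. Let $s\ge11$, and consider a strictly $s$-stable model of rank $r$.

Form $h=\lfloor m/2\rfloor$ disjoint pairs $(i,k)$, each ordered so that $a\ge b$. Let $B$ be the $h\times h$ matrix whose row for the pair $(i,k)$ is $\Delta/a$, restricted to the first elements of the pairs. It has rank at most $r$ and ones on the diagonal. By (2) and (3), its entries lie in $[-1,1]$, and any $s-1$ off-diagonal entries of a row have absolute sum at most 2. Outside the $s-1$ largest of them, the off-diagonal entries of a row are thus at most $2/(s-1)$ in absolute value.

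Let $u=(s-1)^2/4$, so that $8e<u\le h$, and let $t=\lfloor\log h/\log u\rfloor\ge1$. In each row, the $2t$-th powers of the entries sum to at most $3+hu^{-t}\le4hu^{-t}$. Lemma 2 with $p(z)=z^t$ gives
$$\frac{u^t}4\le\binom{r+t}t\le\Big(\frac{e(r+t)}t\Big)^t.$$
Therefore $r\ge t\,(u/(4e)-1)\ge tu/(8e)$. We conclude with $u\ge s^2/5$ and $t\ge\log m/(8\log s)$.

For the upper bound, let $B$ be the Gram matrix of $m$ unit vectors whose inner products are at most $\varepsilon=1/(4s)$ in absolute value. Subtract from each row its mean, and call the result $A$. Two row means differ by at most $2\varepsilon$, so
$$A_i(S)-A_k(S)\ge1-(2s-1)\varepsilon-2s\varepsilon>0$$
for $S,i,k$ as in (1). Lemma 1 gives $\rho(m,s)\le\operatorname{rank}B+1$.

Two standard families of vectors complete the proof. By Hoeffding's inequality and a union bound, normalized random sign vectors work with positive probability in dimension $\lceil64s^2\ln m\rceil$. Alternatively, following DeVore (2007), take $t=\lceil\log m/\log s\rceil$ and a prime $q$ between $4st$ and $8st$. The graphs of the polynomials of degree less than $t$ over $\mathbb F_q$ give $q^t\ge m$ normalized indicator vectors in dimension $q^2$, with inner products at most $t/q\le\varepsilon$. $\square$

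### 4.3 Large Groups

Beyond $s=\sqrt m$, the rank is proportional to $m$, and we estimate how far it is from being full.

**Theorem 4.** *For $\sqrt m\le s<\lfloor m/2\rfloor$,*
$$\frac{m^2}{256\,s^2}\le m-\rho(m,s)\le1+\frac{5m^2}{4s^2}.$$

*Proof.* Let $M$ be strictly $s$-stable of rank $m-q$, with $q\ge2$. The column vectors $g$ with zero sum such that $Mg$ is constant form a space $W$ of dimension $q$. We first find in $W$ a short vector with a positive peak and a negative peak.

Let $w_j$ be the orthogonal projection on $W$ of the $j$-th basis vector, and let $w_\alpha$ be the longest of these projections. Then $\|w_\alpha\|_2^2\ge q/m$. Let $w'_j$ be the component of $w_j$ orthogonal to $w_\alpha$. Some $\beta$ satisfies $\|w'_\beta\|_2^2\ge(q-1)/m$. Set
$$g=\frac{w_\alpha}{\|w_\alpha\|_2^2}-\frac{2w'_\beta}{\|w'_\beta\|_2^2}.$$
Since $g_j=\langle g,w_j\rangle$, we have $g_\alpha=1$ and $g_\beta\le-1$. Also $\|g\|_2^2\le5m/(q-1)$. The positive and negative parts of $g$ therefore satisfy
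$$\|g^+\|_1=\|g^-\|_1\le\frac m2\sqrt{\frac5{q-1}}.$$

Suppose that the right-hand side is at most $s$. Let $g$ attain its maximum at $i$ and its minimum at $k$. The vector $g^+/g_i$ lies in the polytope
$$\Big\{z\in[0,1]^m: z_i=1,\ z_k=0,\ \sum_jz_j\le s\Big\},$$
whose vertices are the indicators of the sets $S$ appearing in (1). So $\Delta\cdot g^+>0$. Exchanging $i$ and $k$ gives $\Delta\cdot g^-<0$. Then $\Delta\cdot g>0$, which is impossible because $Mg$ is constant. This proves the upper bound on $q$.

For the lower bound, Theorem 1 gives $m-\rho(m,s)\ge1$, which suffices when $m^2\le256s^2$. Otherwise, let $p$ be the largest power of 4 that is less than $m^2/(16s^2)$. Then $4\le p\le m$ and $p\ge m^2/(64s^2)$.

Let $H$ be the $p\times p$ tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^{\mathsf T}-2I$. Its entries are $\pm1$, its rows sum to $\sqrt p$, its trace is $\pm p$, and $H^2=pI$. So $\Pi_0=\frac12(I-H/\sqrt p)$ is a projection with zero row sums and rank at least $(p-\sqrt p)/2\ge p/4$.

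Divide the classes into $p$ blocks of size at least $\lfloor m/p\rfloor\ge m/(2p)$, and write $[i]$ for the block of $i$. Define $\Pi_{i,j}=(\Pi_0)_{[i],[j]}/|[j]|$. This is again a projection with zero row sums, and it has the same rank. For $|S|\le s$,
$$\Big|\Pi_i(S)-\frac{|S\cap[i]|}{2\,|[i]|}\Big|\le\frac{s\sqrt p}m<\frac14.$$
So $-1/4<\Pi_i(S)<3/4$ for all $i$, and $A=I-\Pi$ satisfies (1) strictly. As $A\mathbf 1=\mathbf 1$, Lemma 1 gives a model of rank at most $m-p/4$. $\square$

## 5 Tasks That Admit a Stable Model

### 5.1 Characterization

**Definition 4.** *A* task *is the family of distributions of a feature $X$ given $y=i$, for all $i$. A model for the task is a possibly randomized function of $X$. We denote by $V$ the space of vectors $(\mathbb E[g(X)\mid y=i])_i$, where $g$ is any bounded measurable function.*

The space $V$ contains $\mathbf 1$ and the columns of every model for the task. Conversely, suppose that the matrix $A$ of Lemma 1 has its columns in $V$, and let $g_j$ represent column $j$. Predicting $j$ with probability
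$$\frac1m+\eta\Big(g_j(X)-\frac1m\sum_lg_l(X)\Big)$$
realizes the model of that lemma, for $\eta$ small enough.

If $X$ takes $n$ values, the task is an $m\times n$ row stochastic matrix $P$, and $V$ is its column space. Every space with a basis $\mathbf 1,u_1,\dots,u_{n-1}$ arises in this way: take the columns $\mathbf 1/n+\eta u_t$ and $\mathbf 1/n-\eta\sum_tu_t$. So $\rho(m,s)$ is also *the least number of feature values that can support a strictly $s$-stable model*.

**Theorem 5.** *A task admits a decent and fully stable model if and only if one of the following conditions holds.*

- *(A) The space $V$ contains a non-zero vector with at most one positive entry and at most one negative entry.*
- *(B) The classes can be partitioned into pairs whose indicators all belong to $V$.*

*Proof.* Assume (A). After relabeling the classes and possibly changing sign, $V$ contains a vector $u$ with $u_0>0\ge u_1$ and all other entries zero. Let $A$ have $u$ as column 0, $-u$ as column 1, and zeros elsewhere. Then $A_i(S)\ge0\ge A_k(S)$ whenever $i\in S$ and $k\notin S$.

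Under (B), let $A_{i,j}$ be 1 if $i$ and $j$ belong to the same pair, and 0 otherwise. Then $A_i(S)\ge1\ge A_k(S)$. In both cases the rows of $A$ have equal sums and are not all equal, so we obtain the required model.

Conversely, let $M$ be decent and fully stable, and suppose that (A) fails. Let $K=V^\perp$. Every $x\in K$ has zero sum and satisfies $xM=0$. We compare adjacent sign patterns in $K$, in the spirit of the study of norm-one projections by Bohnenblust (1941).

Suppose that $x\in K$ has no zero entry, and let $S=\{i:x_i>0\}$. The sum in (4) vanishes and all its terms are non-negative. Hence
$$M_i(S)\text{ does not depend on } i.\tag{6}$$

Let $\ell_j$ be the restriction to $K$ of the $j$-th coordinate. Since (A) fails, no $\ell_j$ is zero, and no two of them are positive multiples of each other. So each class $j$ has at most one *partner* $j'\ne j$ such that $\ell_{j'}$ is proportional to $\ell_j$, and the ratio is then negative.

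Choose a point of $\ker\ell_j$ at which no other coordinate vanishes, except that of the partner if there is one. Move it slightly within $K$ to either side of $\ker\ell_j$, and apply (6) to the two vectors obtained. By subtraction:

- if $j$ has no partner, column $j$ is constant;
- if $j$ has a partner, columns $j$ and $j'$ differ by a constant.

Suppose that some class $l$ has no partner. For a class $j$ with a partner, (1) applied to $S=\{j,l\}$ gives $M_{l,j}\ge M_{j',j}$, because column $l$ is constant. Moreover $M_{j',j}$ is the maximum of column $j$, because $M_{j',j'}$ is the maximum of column $j'$. The remaining columns are constant. So row $l$ attains the maximum of every column. As all rows sum to 1, they are equal, which contradicts decency.

Every class therefore has a partner, and every difference of rows satisfies $\Delta_j=\Delta_{j'}$. If $k=i'$, this gives $a=-b$, so $a=b=0$ and $\Delta=0$ by (2). If $k\ne i'$, then $|\Delta_{i'}|+|\Delta_{k'}|=a+b$, and (3) shows that $\Delta$ vanishes outside $\{i,i',k,k'\}$.

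It follows that column $j$ has the form $c_j\mathbf 1+\alpha_j\mathbf 1_{\{j,j'\}}$, with $\alpha_j=\alpha_{j'}$. Row $i$ sums to $\sum_jc_j+2\alpha_i$, so all the $\alpha_i$ are equal. They are non-zero because the model is decent. This proves (B). $\square$

Condition (A) always holds when $\dim V\ge m-1$. Indeed, $K$ is then spanned by a single vector, possibly zero. As $m\ge3$, this vector has a zero entry or two entries of the same sign.

### 5.2 Generic Tasks

If the rows of $P$ are not all equal, predicting a class that maximizes the likelihood of $X$ gives a decent model. Indeed, it predicts $j$ only at values $x$ where $P_{j,x}\ge P_{k,x}$ for all $k$, and its trace $\sum_x\max_iP_{i,x}$ exceeds 1. Stability is much harder to obtain.

**Corollary 1.** *For Lebesgue-almost every task whose feature takes $n\ge2$ values:*

- *a decent and fully stable model exists if and only if $m\le n+1$;*
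- *if $m>2250\cdot2^n+18n$, every decent model becomes bad when some pair of classes is merged, for some prevalences.*

*On the other hand, if $m\le2^{n-7}$, a non-empty open set of tasks admits strictly 2-stable models.*

*Proof.* If $m\le n+1$, then $\dim V\ge m-1$ almost everywhere, so (A) holds.

Let $m\ge n+2$. Fix a partition of the classes into $m-n+1$ blocks, and let $U$ be the space of vectors that are constant on each block. The condition $V+U=\mathbb R^m$ holds for some $P$. It therefore holds outside the zero set of a non-zero polynomial, and it implies $V\cap U=\mathbb R\mathbf 1$. There are finitely many partitions. So for almost every $P$, each non-constant vector of $V$ takes at least $m-n+2\ge4$ distinct values.

This excludes (A) and (B). It also shows that a decent model has at least $m-n+2$ distinct rows. Its rank is at most $n$, so Proposition 3 gives the second claim. The last claim follows from Theorem 2, since strict inequalities persist when $P$ is perturbed and the prediction rule is kept. $\square$

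**Example 3.** *Take four classes and a binary feature with $\mathbb P(X=1\mid y=i)=(i+1)/5$. Every non-constant vector of $V$ takes four values, so (A) and (B) fail. Whichever decent model is chosen, merging some pair of classes makes it bad for some prevalences.*

The obstruction also occurs on tasks that are otherwise easy.

**Corollary 2.** *Suppose that a task has a model with all $M_{i,i}\ge1/2$, or a model with balanced accuracy $\frac1m\operatorname{tr}M>1-2/m$. Then it has a decent and fully stable model. For every $m\ge4$, neither threshold can be lowered.*

*Proof.* In the first case $M_i(S)\ge1/2\ge M_k(S)$ in (1), and the model is decent because its trace exceeds 1. In the second case, the eigenvalues of $M$ have modulus at most 1. So $\dim V\ge\operatorname{rank}M\ge\operatorname{tr}M>m-2$, and (A) holds.

For optimality, let $X$ reveal the class, except that it distinguishes neither 0 from 1 nor 2 from 3. It takes $m-2$ values. Guessing within these two pairs gives four diagonal entries equal to $1/2$ and all others equal to 1. By Corollary 1, there are arbitrarily small perturbations of this task that admit no decent and fully stable model. $\square$

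## 6 Conclusion

Beating chance imposes almost no constraint on the rank of a confusion matrix, but beating chance after mergers does. Surviving the merger of any two classes already requires rank $\log_2m$, up to an additive constant. The requirement grows with the size of the groups. At size $\lfloor m/2\rfloor$, and not before, the positive determinant of the binary case becomes a necessary condition again. Since the rank is limited by the feature, the failure can belong to the task itself, and Theorem 5 says exactly when this happens for unrestricted mergers.

We have not optimized the absolute constants. The only remaining gap in order of magnitude is the factor of at most $\log s$ in Theorem 3, when $s=m^{o(1)}$. It is inherited from the bounds we use on the rank of matrices close to the identity.
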